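# On local regularizers over biological sequence space: the cost of choosing both the gauge and the prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A map from biological sequences to measured function can be written in many ways as a weighted sum over subsequences. An $L_2$ regularizer on the weights selects one representation (a gauge) and also imposes a Gaussian prior on the map. Petti et al. showed that any gauge can be combined with any prior, using a regularizer that is in general dense. Here we ask how local the regularizer can be. We define its range as the largest number of positions, out of $\ell$, at which two coupled subsequences differ, and we determine the least range exactly for every prior and every $\lambda$-$\pi$ gauge. The zero-sum and wild-type gauges require range $\ell$ for every prior, and the ranges that one prior requires at two different values of $\lambda$ sum to at least $\ell$. When the gauge is left free, however, every variance component prior has a regularizer of range at most one, and every product prior has a regularizer whose range is bounded independently of $\ell$. Finally, we determine to within $O(\log \ell)$ the range needed for arbitrary priors, both when the gauge may depend on the prior and when one gauge must serve them all. For DNA the latter range is $\ell/2+O(\log\ell)$.

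## 1 Introduction

High-throughput assays measure the function of large numbers of DNA, RNA or protein sequences. A common way to interpret such data is to give a weight to every (possibly gapped) subsequence, and to model the function of a sequence as the total weight of the subsequences it contains. For length $\ell$ and an alphabet of size $\alpha$, this uses $(\alpha+1)^\ell$ weights to describe $\alpha^\ell$ values. The weights therefore acquire a meaning only after one chooses a *gauge*, a subspace of weight space in which each map has exactly one representation [1].

Fitting the weights with a positive-definite penalty $w^T\Lambda w$ makes this choice automatically. It also places a Gaussian process prior on the fitted map. Petti, Martí-Gómez, Kinney, Zhou and McCandlish [2] proved that the two effects can be prescribed separately. For any gauge $\Theta$ and prior covariance $K$, one may take

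$$\Lambda=\Phi^TK^{-1}\Phi+B^TB,$$

where $\Phi$ sends weights to function values and $B$ has null space $\Theta$.

The regularizers in [1, 2] lie at two extremes. The matrix above is dense for the priors used in practice. Diagonal regularizers are as sparse as possible, but the known ones come with a single prior, up to scale, for each gauge. The difference has a statistical meaning. Under the weight space prior $N(0,\Lambda^{-1})$, an entry $\Lambda_{u,v}$ vanishes exactly when the weights of $u$ and $v$ are conditionally independent given all other weights. A direct dependence between motifs that differ in one character is a plausible modeling assumption. A direct dependence between motifs that differ everywhere is much harder to justify.

Here we ask: **how dissimilar are the subsequences that a regularizer must couple in order to produce a given prior in a given gauge?** We call the largest Hamming distance between coupled subsequences the *range* of the regularizer. We find that the independence of gauge and prior relies on couplings of the longest possible range. For the standard priors, these couplings are needed only because the gauge has been prescribed.

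### 1.1 Summary of our contributions

1. We determine the least range for every prior in every $\lambda$-$\pi$ gauge, and construct a regularizer attaining it (Theorem 1). We deduce closed formulas for the usual kernels and a sharp uncertainty principle between gauges (Theorem 2).

2. In any linear gauge fixed in advance, almost every product kernel requires at least $\alpha^\ell$ nonzero entries in every row of the regularizer. For $\lambda$-$\pi$ gauges, the resulting bound on the total number of nonzero entries is asymptotically within a factor of two of the truth (Theorem 3).

3. When the gauge may depend on the prior, range one suffices for all variance component kernels (Theorem 4). A range depending only on $\alpha$ suffices for all product kernels (Theorem 5). For fixed $\alpha$, these regularizers have $O(\ell)$ nonzero entries per row, and they induce the prior exactly.

4. For arbitrary priors we find explicit constants $\rho_\alpha<\sigma_\alpha<1$. The range needed is $\rho_\alpha\ell+O(\log\ell)$ when the gauge may depend on the prior, and $\sigma_\alpha\ell+O(\log\ell)$ in the best single gauge (Theorem 6).

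| Prior | Zero-sum or wild-type gauge | Uniform $\pi$, $0<\lambda<\infty$ | Best gauge for the prior |
|---|---|---|---|
| Variance component | $\ell$ | degree of an explicit polynomial (generically $\ell$) | at most $1$ |
| Product | $\ell$ | number of mismatched positions (generically $\ell$) | $O(\alpha)$ |
| Generic | $\ell$ | $\ell$ | $\rho_\alpha\ell+O(\log\ell)$ |

*Table 1. The least range of a regularizer.*

### 1.2 Related work

Posfai et al. [1] introduced the $\lambda$-$\pi$ gauges and their diagonal regularizers. Petti et al. [2] computed the priors that these regularizers induce. They also showed that the term $B^TB$ can be given range one, and observed that $\Phi^TK^{-1}\Phi$ is dense for variance component kernels [3] and product kernels [4]. We use these results as building blocks. We know of no earlier lower bound on the range or density of all regularizers for a given gauge and prior.

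Sparse precision matrices are the subject of Gaussian Markov random field theory [5], and it is well known that hidden variables can make a sparse model appear dense [6]. In our problem the number of variables, their graph and the map $\Phi$ are all fixed in advance.

Several tools come from other areas. Theorem 5 adapts the Feynman–Kitaev clock [7], in a nearest-neighbor form similar to that of [8]. Theorem 6 contracts edges by means of large penalties, as in Colin de Verdière's work on graph minors [9]. It also uses the strong rigid partitions of Lew, Nevo, Peled and Raz and of Krivelevich, Lew and Michaeli (see [10]), which we build by routing through random points as in [11]. Clique minors in ordinary Hamming graphs were studied by Wood [12]. We prove everything that we need from these areas.

### 1.3 Applicability beyond biological sequences

None of our statements depends on the order of the positions. They hold for any regression on $\ell$ categorical variables with $\alpha$ levels each, when interactions of all orders are one-hot encoded.

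### 1.4 Outline

Section 2 reduces the problem to a linear equation. Section 3 treats the $\lambda$-$\pi$ gauges, and Section 4 counts nonzero entries in an arbitrary fixed gauge. Section 5 builds local regularizers for variance component and product kernels. Section 6 treats arbitrary priors. Supporting lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal A$ be an alphabet of size $\alpha\ge2$, and put $q=\alpha+1$. We write a subsequence as a word $u\in\mathcal S=(\mathcal A\cup\{*\})^\ell$, with $*$ at the positions it omits. Let $d(u,v)$ be the Hamming distance on $\mathcal S$. Thus $d(u,v)=1$ when $v$ is obtained from $u$ by changing, specifying or omitting the character at one position.

A weight vector $w\in\mathbb R^{\mathcal S}$ represents the function $f=\Phi w\in\mathbb R^{\mathcal A^\ell}$, where

$$\Phi=\phi^{\otimes\ell},\qquad \phi=\begin{pmatrix}\mathbf 1& I\end{pmatrix}\in\mathbb R^{\alpha\times q},$$

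and the first column of $\phi$ is indexed by $*$.

Tensor factors are always arranged in order of position. A matrix acting on some of the positions is extended, when necessary, by the identity on the others. We write $J=\mathbf 1\mathbf 1^T$ and $\bar J=J/\alpha$, and $\bar J_p$ denotes $\bar J$ acting at position $p$. Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

### 2.2 Gauges

A *linear gauge* $\Theta$ is a subspace complementary to the null space of $\Phi$. It is the column space of a unique matrix $\bar P$ with $\Phi\bar P=I$, and $\bar Pf$ is the vector of gauge-fixed weights of $f$.

A *$\lambda$-$\pi$ gauge* [1] is specified by $\lambda\in[0,\infty]$ and a probability vector $\pi^p$ on $\mathcal A$ for each position $p$. Put $\eta=\lambda/(1+\lambda)\in[0,1]$ and $\mu^p=\eta\pi^p$. The gauge is given by

$$\bar P=\bigotimes_{p=1}^\ell\bar P^p,\qquad \bar P^p=\begin{pmatrix}(\mu^p)^T\\ I-\mathbf 1(\mu^p)^T\end{pmatrix}.\tag{1}$$

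The case $\lambda=0$ is the trivial gauge. The case $\lambda=\infty$ gives the hierarchical gauges, including the zero-sum gauge ($\pi$ uniform) and the wild-type gauge ($\pi$ a point mass). We call the gauge *regular* if $0<\lambda<\infty$ and every $\pi^p$ has full support.

The column space of $\bar P^p$ is the null space of the row vector $b^p=(\eta-1,\ (\mu^p)^T)$. Letting $(b^p)^Tb^p$ act at position $p$, we see that

$$Z=\sum_{p=1}^\ell (b^p)^Tb^p$$

is positive-semidefinite with null space $\Theta$. Up to scaling, this is the matrix $B^TB$ constructed in [2].

### 2.3 Priors and regularizers

A *prior* is a positive-definite matrix $K$ indexed by sequences. A *product kernel* has the form $K=\bigotimes_pK^p$ with each $K^p$ positive-definite. For $U\subseteq[\ell]$, let

$$\Pi_U=\bigotimes_{p\in U}(I-\bar J)\otimes\bigotimes_{p\notin U}\bar J .$$

These are mutually orthogonal projections that sum to $I$. A *variance component (VC) kernel* has the form $K=\alpha^\ell\sum_U\lambda_{|U|}\Pi_U$ with $\lambda_0,\dots,\lambda_\ell>0$. This is the spectral form of the Krawtchouk expansion in [2, 3].

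A *regularizer* is a positive-definite matrix $\Lambda$ indexed by $\mathcal S$. Given training sequences $X$, measurements $y$ and $\beta>0$, define

$$w^{OPT}=\arg\min_w\ \|y-\Phi_Xw\|^2+\beta w^T\Lambda w,\qquad f^{MAP}=K_{\cdot,X}(K_{X,X}+\beta I)^{-1}y .$$

We say that $\Lambda$ *realizes* $(K,\Theta)$ if $w^{OPT}\in\Theta$ and $\Phi w^{OPT}=f^{MAP}$ for all $X,y,\beta$. In the terminology of [2], $\Lambda$ is then a $\Theta$-regularizer that induces $K$.

**Definition.** The *range* of a matrix $\Lambda$ indexed by $\mathcal S$ is $\max\{d(u,v):\Lambda_{u,v}\ne0\}$. We write $r(K,\Theta)$ for the least range of a regularizer realizing $(K,\Theta)$, and $r(K)=\min_\Theta r(K,\Theta)$ for its minimum over all linear gauges.

Diagonal matrices have range $0$, and $Z$ has range at most $1$. The existence theorem of [2] gives $r(K,\Theta)\le\ell$.

We use two elementary lemmas, proved in Appendix A.1. The first collects equivalences from [1, 2] into one equation. The second is a form of Finsler's lemma.

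**Lemma 1.** *Every regularizer $\Lambda$ realizes exactly one pair, given by $K=\Phi\Lambda^{-1}\Phi^T$ and $\bar P=\Lambda^{-1}\Phi^TK^{-1}$. It realizes a prescribed pair $(K,\Theta)$ if and only if*

$$\Lambda\bar P=\Phi^TK^{-1}.\tag{2}$$

**Lemma 2.** *Let $L$ be positive-semidefinite, and let the columns of $U$ be a basis of its null space. Let $N$ be symmetric with $U^TNU\succ0$. Then $N+tL\succ0$ for all large $t$, and*

$$(N+tL)^{-1}\to U(U^TNU)^{-1}U^T\quad\text{as }t\to\infty.$$

*Both statements hold uniformly over any compact set of such matrices $N$.*

## 3 The least range of a regularizer in a $\lambda$-$\pi$ gauge

The least range is governed by one matrix per position,

$$E^p=\operatorname{diag}(\mu^p)-\mu^p(\mu^p)^T .$$

**Theorem 1.** *Let $\Theta$ be any $\lambda$-$\pi$ gauge, let $K$ be any prior, and let $0\le r\le\ell$. The following are equivalent.*

*(a) $r(K,\Theta)\le r$.*

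*(b) $\langle K^{-1},\bigotimes_pY^p\rangle=0$ for all $\alpha\times\alpha$ matrices $Y^1,\dots,Y^\ell$ such that $\langle Y^p,E^p\rangle=0$ at more than $r$ positions.*

*(c) There are matrices $H_S$, each acting on the positions in $S$, such that*

$$K^{-1}=\sum_{|S|\le r}H_S\otimes\bigotimes_{p\notin S}E^p .$$

To interpret (c), note that

$$f^TE^pf=\eta\left[\operatorname{Var}_{\pi^p}(f)+(1-\eta)(\mathbb E_{\pi^p}f)^2\right].$$

Hence $E^p\succeq0$, and $E^p$ is invertible exactly when $0<\lambda<\infty$ and $\pi^p$ has full support. In that case the Sherman–Morrison formula gives

$$(E^p)^{-1}=(1+\lambda)\left(J+\operatorname{diag}\left(\frac1{\lambda\pi^p_c}\right)\right).\tag{3}$$

For a regular gauge, $K_\Theta=\bigotimes_p(E^p)^{-1}$ is therefore a multiple of the prior that [2] obtained from the diagonal regularizer. Condition (c) says that $K_\Theta K^{-1}$ is a sum of operators, each acting on at most $r$ positions.

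This is stronger than the definition of range suggests. The entries of a matrix of range $r$ may depend arbitrarily on the $\ell-r$ or more positions at which the two subsequences agree. Theorem 1 shows that this freedom yields no additional priors.

### 3.1 Proof of Theorem 1

The key step lifts a test matrix from function space to weight space while controlling its diagonal.

**Lemma 3.** *For every $\alpha\times\alpha$ matrix $Y$ there is a $q\times\alpha$ matrix $\hat Y$ such that $\phi\hat Y=Y$ and every diagonal entry of $\hat Y(\bar P^p)^T$ equals $\langle Y,E^p\rangle$.*

*Proof.* Write $\mu=\mu^p$ and set

$$v_c=Y_{c,c}-(Y\mu)_c,\qquad \hat Y=\begin{pmatrix}v^T\\ Y-\mathbf 1v^T\end{pmatrix}.$$

Then $\phi\hat Y=Y$. By (1), the diagonal entry indexed by $*$ is

$$v^T\mu=\sum_c\mu_cY_{c,c}-\mu^TY\mu=\langle Y,E^p\rangle .$$

The diagonal entry indexed by $c\in\mathcal A$ is

$$(e_c^TY-v^T)(e_c-\mu)=Y_{c,c}-(Y\mu)_c-v_c+v^T\mu=v^T\mu.\qquad\square$$

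*Proof (of Theorem 1).* **(a) implies (b).** Let $\Lambda$ have range at most $r$ and satisfy (2). Given matrices as in (b), put $Y=\bigotimes_pY^p$ and $\hat Y=\bigotimes_p\hat Y^p$. Since $\Phi\hat Y=Y$,

$$\langle K^{-1},Y\rangle=\langle\Phi^TK^{-1},\hat Y\rangle=\langle\Lambda\bar P,\hat Y\rangle=\Big\langle\Lambda,\ \bigotimes_p\hat Y^p(\bar P^p)^T\Big\rangle.\tag{4}$$

By Lemma 3, more than $r$ factors of the last tensor product have zero diagonal. Its $(u,v)$ entry therefore vanishes whenever $d(u,v)\le r$. The matrix $\Lambda$ vanishes at all other entries, so (4) is zero.

**(b) implies (c).** At each position choose an orthogonal basis of the $\alpha\times\alpha$ matrices, containing $E^p$ if $E^p\neq0$. Expand $K^{-1}$ in the tensor product of these bases. By (b), a basis element with nonzero coefficient has at most $r$ factors orthogonal to the corresponding $E^p$. Its remaining factors equal $E^p$, which gives (c).

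**(c) implies (a).** Since $K$ and the $E^p$ are symmetric, we may replace each $H_S$ by its symmetric part. Let $D^p$ be the $q\times q$ diagonal matrix with diagonal $(1-\eta,\mu^p)$. Using $\mathbf 1^T\mu^p=\eta$, we have

$$D^p\bar P^p=\begin{pmatrix}(1-\eta)(\mu^p)^T\\ E^p\end{pmatrix}=\phi^TE^p .$$

Write $\phi_S=\bigotimes_{p\in S}\phi$ and define

$$\Lambda_0=\sum_{|S|\le r}\left(\phi_S^TH_S\phi_S\right)\otimes\bigotimes_{p\notin S}D^p .$$

This matrix is symmetric and has range at most $r$. The preceding identity and $\phi\bar P^p=I$ give $\Lambda_0\bar P=\Phi^TK^{-1}$. In particular, $\bar P^T\Lambda_0\bar P=K^{-1}\succ0$.

If $r\ge1$, take $\Lambda=\Lambda_0+tZ$. It has range at most $r$, satisfies (2), and is positive-definite for large $t$ by Lemma 2.

If $r=0$, then $K^{-1}=H_\emptyset\bigotimes_pE^p$ for a scalar $H_\emptyset$. This forces the gauge to be regular and $H_\emptyset>0$. Then $\Lambda_0=H_\emptyset\bigotimes_pD^p$ is already positive-definite. $\square$

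### 3.2 Hierarchical gauges, product kernels and variance component kernels

**Corollary 1.** *Let $\Theta$ be a $\lambda$-$\pi$ gauge.*

*(a) If $\lambda\in\{0,\infty\}$, then $r(K,\Theta)=\ell$ for every prior $K$.*

*(b) If $K$ is a product kernel, then $r(K,\Theta)$ is the number of positions at which $(K^p)^{-1}$ is not a multiple of $E^p$.*

*(c) If $\pi$ is uniform, $0<\lambda<\infty$, and $K$ is a VC kernel, then $r(K,\Theta)$ is the least degree of a polynomial $g$ satisfying*

$$g(k)=\frac1{\lambda_k(1+\lambda)^k},\qquad k=0,\dots,\ell .$$

*Proof.* (a) Each $E^p$ has a nonzero null vector $f^p$. The matrices $Y^p=f^p(f^p)^T$ are orthogonal to $E^p$ at all $\ell$ positions. Since $K^{-1}\succ0$, we have $\langle K^{-1},\bigotimes_pY^p\rangle>0$. Apply Theorem 1(b).

(b) The upper bound is Theorem 1(c) with one term. For the lower bound, at each mismatched position choose $Y^p$ orthogonal to $E^p$ but not to $(K^p)^{-1}$. Take $Y^p=I$ elsewhere, and apply Theorem 1(b).

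(c) Every $E^p$ equals $E=a\left(\bar J+(1+\lambda)(I-\bar J)\right)$, where $a=\eta(1-\eta)/\alpha$. Comparing eigenvalues gives

$$K^{-1}=(a\alpha)^{-\ell}\,E^{\otimes\ell}\,g\Big(\sum_p(I-\bar J_p)\Big).$$

If $g$ has degree $r$, expanding it gives the form in Theorem 1(c).

For the lower bound, put

$$Y_0=\bar J,\qquad Y_1=\frac{I-\bar J}{(1+\lambda)(\alpha-1)},$$

so that $\langle Y_1-Y_0,E\rangle=0$. A tensor product of $k$ copies of $Y_1$ and $\ell-k$ copies of $Y_0$ has inner product $\alpha^{-\ell}g(k)$ with $K^{-1}$. Now use $Y_1-Y_0$ at $r$ positions and $Y_0$ elsewhere. The inner product is $\alpha^{-\ell}$ times the $r$th finite difference of $g$ at zero, which is nonzero. $\square$

For example, in the gauge of part (c), the VC kernels attainable with range at most one are exactly those for which $1/(\lambda_k(1+\lambda)^k)$ is affine in $k$. In the same gauge, the geometric decay kernel $K_{x,y}=z^{d(x,y)}$ needs range $0$ when $z=\lambda/(\lambda+\alpha)$, and range $\ell$ for every other $z\in(0,1)$.

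### 3.3 An uncertainty principle for gauges

A prior cannot have short-range regularizers in two very different $\lambda$-$\pi$ gauges.

**Theorem 2.** *Let $\Theta,\Theta'$ be $\lambda$-$\pi$ gauges with parameters $\mu^p,\mu'^p$, and let $T=\{p:\mu^p\ne\mu'^p\}$. For every prior $K$,*

$$r(K,\Theta)+r(K,\Theta')\ge|T| .$$

*If both gauges are regular, every pair of nonnegative integers summing to $|T|$ occurs as $(r(K,\Theta),r(K,\Theta'))$ for some product kernel.*

When $\lambda\ne\lambda'$ we have $|T|=\ell$. Thus, for a given prior, at most one value of $\lambda$ admits a regularizer of range less than $\ell/2$.

*Proof.* For each $p\in T$ we find $Y^p\perp E^p$ and $Y'^p\perp E'^p$ whose sum is nonzero and positive-semidefinite.

If $\mathbb RE^p\cap\mathbb RE'^p=\{0\}$, the two orthogonal complements together span all matrices. We can then arrange $Y^p+Y'^p=I$.

Otherwise $E^p$ and $E'^p$ are nonzero multiples of each other. They cannot be invertible. If they were, normalizing the off-diagonal entries in (3) would give $\lambda\pi^p=\lambda'\pi'^p$, and hence $\mu^p=\mu'^p$. So they share a nonzero null vector $f$, and we take $Y^p=ff^T$ and $Y'^p=0$.

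Since $K^{-1}\succ0$,

$$0<\Big\langle K^{-1},\bigotimes_{p\in T}(Y^p+Y'^p)\Big\rangle=\sum_{S\subseteq T}\Big\langle K^{-1},\bigotimes_{p\in S}Y^p\otimes\bigotimes_{p\in T\setminus S}Y'^p\Big\rangle,$$

with identity factors outside $T$. Some term is nonzero. For its index $S$, Theorem 1(b) gives $r(K,\Theta)\ge|S|$ and $r(K,\Theta')\ge|T|-|S|$.

For sharpness, fix $S\subseteq T$. Take $K^p=(E'^p)^{-1}$ on $S$ and $K^p=(E^p)^{-1}$ elsewhere, and apply Corollary 1(b). $\square$

### 3.4 Approximating the prior

Long range remains necessary when a product prior is required only approximately.

**Corollary 2.** *Let $\Theta$ be regular and let $K$ be a product kernel. Let $\gamma_p\ge1$ be the ratio of the largest to the smallest value of $f^T(K^p)^{-1}f$ subject to $f^TE^pf=1$. If $K\preceq K'\preceq CK$, then*

$$r(K',\Theta)\ge\frac1{\log6}\left(\sum_{p=1}^\ell\log\frac{2\gamma_p}{1+\gamma_p}-\log C\right).$$

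*Proof.* Let $f^p_0$ and $f^p_1$ attain the smallest and largest values. For $t\in[0,1]$ put

$$Y^p(t)=(1-t)f_0^p(f_0^p)^T+tf_1^p(f_1^p)^T,\qquad g(t)=\Big\langle K'^{-1},\bigotimes_pY^p(t)\Big\rangle .$$

Since $\langle Y^p(t),E^p\rangle=1$, Theorem 1(c) shows that $g$ is a polynomial of degree at most $r=r(K',\Theta)$. Each $Y^p(t)$ is positive-semidefinite, so for a constant $a>0$,

$$\frac aC\prod_p\big(1+t(\gamma_p-1)\big)\le g(t)\le a\prod_p\big(1+t(\gamma_p-1)\big).$$

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_r(3)\le6^r$ at $3$. Rescaling gives $g(1)\le6^r\max_{[0,1/2]}|g|$. Hence

$$C^{-1}\prod_p\gamma_p\le6^r\prod_p\frac{1+\gamma_p}2.\qquad\square$$

For instance, a mismatched geometric decay kernel in a regular uniform gauge has the same $\gamma_p>1$ at every position. It needs range $\Omega(\ell)$ even when a multiplicative error of $e^{o(\ell)}$ is allowed.

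## 4 Every fixed gauge forces dense regularizers

A matrix of long range can still have few nonzero entries, and one might hope that a gauge outside the $\lambda$-$\pi$ family would suit all product kernels. We now show that no fixed gauge permits sparse regularizers for this class.

The result also covers the Jenga kernels of [4] with positive correlations. These are the product kernels with $K^p_{c,c}=1$ and $K^p_{c,c'}=z^p_cz^p_{c'}$ for $c\ne c'$, where $z^p_c\in(0,1)$. "Almost every" refers to Lebesgue measure on the parameters.

**Theorem 3.** *(a) Fix any linear gauge $\Theta$. For almost every product kernel $K$, every regularizer realizing $(K,\Theta)$ has at least $\alpha^\ell$ nonzero entries in each row. If $\alpha\ge3$, the same holds for almost every Jenga kernel as above.*

*(b) In a $\lambda$-$\pi$ gauge, every prior is realized by a regularizer with at most $2\alpha^\ell+\alpha\ell+1$ nonzero entries per row on average.*

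*Proof.* (a) We first check that, for each column $a$ of $\phi$, the vectors $(K^p)^{-1}a$ span $\mathbb R^\alpha$ as $K^p$ varies. For general product kernels this holds because the matrices $(K^p)^{-1}$ span all symmetric matrices.

For Jenga kernels, fix $c\ne c'$ and put $F=e_ce_{c'}^T+e_{c'}e_c^T$. Letting the other parameters tend to zero shows that the span of the matrices $(K^p)^{-1}$ contains $(I+tF)^{-1}$ for $0\le t<1$. It therefore contains $I$ and, by differentiation, $F$. Applied to $e_c$, these matrices give all standard basis vectors. Applied to $\mathbf 1$, they give the vectors $e_c+e_{c'}$, which span $\mathbb R^\alpha$ when $\alpha\ge3$.

Now fix $u\in\mathcal S$ and a set $\mathcal I\subseteq\mathcal S$ with $|\mathcal I|<\alpha^\ell$. Choose $f\ne0$ such that $\bar Pf$ vanishes on $\mathcal I$. If $\Lambda$ realizes $(K,\Theta)$ and its row $u$ is supported on $\mathcal I$, then (2) gives

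$$0=(\Lambda\bar Pf)_u=f^T\bigotimes_p\left((K^p)^{-1}\phi e_{u_p}\right).$$

The right side is a rational function of the kernel parameters. It is not identically zero, since the tensor products span function space. Its zero set therefore has measure zero. There are only finitely many pairs $(u,\mathcal I)$, which proves (a).

(b) Choose $\alpha^\ell$ linearly independent rows of $\bar P$, indexed by $\mathcal I$. Then $\bar P$ has a left inverse $L$ whose columns outside $\mathcal I$ vanish. The symmetric matrix

$$\Lambda_0=\Phi^TK^{-1}L+L^TK^{-1}\Phi-L^TK^{-1}L$$

satisfies (2). Each of its nonzero entries lies in a row or column indexed by $\mathcal I$, so there are at most $2\alpha^\ell q^\ell$ of them. By Lemma 2, $\Lambda_0+tZ\succ0$ for large $t$. Finally, $Z$ has at most $\alpha\ell+1$ nonzero entries per row. $\square$

## 5 Building local regularizers that induce variance component and product kernel priors

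We now let the gauge depend on the prior. By Lemma 1, the task is to find $\Lambda\succ0$ of short range with $\Phi\Lambda^{-1}\Phi^T=K$.

### 5.1 Range one for variance component kernels

The following theorem covers all VC kernels. It also covers the connectedness kernels of [4], whose factors have the form $K^p=(1-z^p)I+z^pJ$.

**Theorem 4.** *Let $K=\sum_U\kappa_U\Pi_U$ with all $\kappa_U>0$. For every sufficiently large $t$ there is a regularizer $\Lambda_t$ of range one that induces $K$ exactly. As $t\to\infty$, we have $\|\Lambda_t\|=O(t)$, and the matrix $\bar P_t$ of its gauge is within $O(1/t)$ of that of the zero-sum gauge.*

*Proof.* Split $w$ into blocks $w_S\in\mathbb R^{\mathcal A^S}$, where $S$ is the set of specified positions. Then

$$\Phi w=\sum_S\Phi^Sw_S,\qquad \Phi^S=\bigotimes_{p\in S}I\otimes\bigotimes_{p\notin S}\mathbf 1.$$

Let $\Lambda_t$ be block diagonal with blocks

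$$\Lambda^S=\frac{\alpha^{\ell-|S|}}{b_S}\Big(I+t\sum_{p\in S}\bar J_p\Big),$$

where the numbers $b_S>0$ are chosen below. This matrix is positive-definite and has range one. Diagonalizing the commuting projections $\bar J_p$ gives

$$\Phi^S(\Lambda^S)^{-1}(\Phi^S)^T=\sum_{U\subseteq S}\frac{b_S}{1+t|S\setminus U|}\,\Pi_U .\tag{5}$$

Thus $\Lambda_t$ induces $K$ precisely when, for every $U$,

$$b_U=\kappa_U-\sum_{S\supsetneq U}\frac{b_S}{1+t|S\setminus U|}.$$

Use this equation to define $b_U$ in decreasing order of $|U|$. Put $t_0=\max_U\kappa_U^{-1}\sum_{S\supsetneq U}\kappa_S$. For $t>t_0$, induction gives

$$0<(1-t_0/t)\kappa_U\le b_U\le\kappa_U .$$

This proves the first assertion and the bound on $\|\Lambda_t\|$.

By Lemma 1 and (5), the vector $w=\bar P_tf$ satisfies

$$\Phi^Sw_S=\sum_{U\subseteq S}\frac{b_S}{\kappa_U(1+t|S\setminus U|)}\Pi_Uf=\Pi_Sf+O(\|f\|/t).$$

By (1), the zero-sum weights satisfy $\Phi^Sw_S=\Pi_Sf$. Since $\Phi^S$ is injective, the last assertion follows. $\square$

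So a VC prior needs range $\ell$ in the zero-sum gauge, but only range one in some arbitrarily nearby gauges.

The growth of $\|\Lambda_t\|$ is unavoidable. Let $\Theta$ be a $\lambda$-$\pi$ gauge. By Theorem 1(b), there is a test $Y=\bigotimes_pY^p$ with $\langle K^{-1},Y\rangle\ne0$ and with $Y^p\perp E^p$ at $r(K,\Theta)$ positions. Suppose $\Lambda$ has range less than $r(K,\Theta)$ and induces $K$ in a gauge with matrix $\bar P'$. The computation (4) then gives

$$\langle K^{-1},Y\rangle=\langle\Lambda(\bar P'-\bar P),\hat Y\rangle .$$

Hence $\|\Lambda\|\,\|\bar P'-\bar P\|$ is bounded below by a positive constant depending only on $K$ and $\Theta$. Theorem 4 attains this rate.

### 5.2 Bounded range for product kernels

**Theorem 5.** *Let $m$ be the least integer with $(1+1/\alpha)^m\ge3$. For every $\ell$, every product kernel is induced by a regularizer of range at most $2m$ with at most $\ell q^{2m}$ nonzero entries per row.*

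The bound $2m$ equals $6$ for binary sequences, $10$ for DNA and $46$ for proteins. The idea is that the weight space of $m$ positions has room for three copies of their function space. We use the index of the copy as a clock, and assemble the tensor product one block at a time.

*Proof.* If $\ell\le m$, any regularizer inducing $K$ will do. Otherwise divide the positions into $n\ge2$ consecutive blocks, the first $n-1$ of length $m$ and the last of length at most $m$. Let $\Phi_j$ and $K_j$ be the factors of $\Phi$ and $K$ on block $j$, and put

$$\Gamma_j=(\Phi_j\Phi_j^T)^{1/2},\qquad M_j=\Gamma_j^{-1}K_j\Gamma_j^{-1}.$$

Rescaling $K$ only rescales the required regularizer, so we may assume that every $M_j\succ I$. Let $C_1=M_1$, and let $C_j=M_j-I$ for $j\ge2$.

**Coordinates.** The matrix $Q_j^0=\Gamma_j^{-1}\Phi_j$ has orthonormal rows. For $j<n$, extend it to an orthogonal matrix with row blocks $Q_j^0,Q_j^1,Q_j^2,Q_j^3$, the first three having $\alpha^m$ rows each. This is possible because $q^m\ge3\alpha^m$. For $j=n$, extend it by a single row block $Q_n^3$.

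The vectors

$$z_\tau=\Big(\bigotimes_jQ_j^{\tau_j}\Big)w,\qquad\tau\in\{0,1,2,3\}^{n-1}\times\{0,3\},$$

together form orthonormal coordinates on weight space. In these coordinates,

$$\Phi w=\Big(\bigotimes_j\Gamma_j\Big)z_{0\cdots0}.\tag{6}$$

Call $\tau$ *legal* if each pair of adjacent symbols belongs to $\mathcal L=\{22,21,10,00\}$. With exponents denoting repetition, the legal strings are exactly

$$\tau^{(0)}=0^n,\qquad\tau^{(j)}=2^{j-1}\,1\,0^{n-j}\quad(1\le j\le n-1).$$

Write $z_j$ for the coordinate block indexed by $\tau^{(j)}$, and set $z_n=0$.

**The regularizer.** Define

$$\begin{aligned}
R_1&=C_1^{-1/2}\big(Q_1^0-M_1^{1/2}Q_1^1\big),\\
R_j&=Q_{j-1}^1\otimes C_j^{-1/2}Q_j^0\;-\;Q_{j-1}^2\otimes C_j^{-1/2}M_j^{1/2}Q_j^1\qquad(1<j<n),\\
R_n&=Q_{n-1}^1\otimes C_n^{-1/2}Q_n^0 ,
\end{aligned}$$

each extended by the identity on the other blocks. Let $\Lambda$ be the matrix of the quadratic form

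$$w^T\Lambda w=\sum_{j=1}^n\|R_jw\|^2+\sum_{j=2}^n\sum_{ab\notin\mathcal L}\big\|(Q_{j-1}^a\otimes Q_j^b)w\big\|^2 .\tag{7}$$

Every term acts on at most two consecutive blocks. This gives the stated bounds on the range and the number of nonzero entries.

For $1<j<n$, the term $\|R_jw\|^2$ couples $z_\tau$ to a different block $z_{\tau'}$ only when the strings differ by exchanging $10$ and $21$ in places $j-1,j$. The only legal strings with these patterns are $\tau^{(j-1)}$ and $\tau^{(j)}$, and they are exchanged with each other. Similarly, $\|R_1w\|^2$ exchanges an initial $0$ with an initial $1$, and the only legal strings involved are $\tau^{(0)}$ and $\tau^{(1)}$. The remaining terms couple no distinct strings.

Hence (7) is the sum of a form in the legal coordinates and a form in the illegal ones. The latter is positive-definite, because the second sum in (7) contains $\|z_\tau\|^2$ for every illegal $\tau$. The former is

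$$\sum_{j=1}^n\big\|C_j^{-1/2}\xi_j\big\|^2,\qquad\xi_j=z_{j-1}-M_j^{1/2}z_j .$$

The map $(z_0,\dots,z_{n-1})\mapsto(\xi_1,\dots,\xi_n)$ is invertible, so $\Lambda\succ0$.

**The induced prior.** If $w\sim N(0,\Lambda^{-1})$, then the $\xi_j$ are independent with covariances $C_j$, acting on block $j$. Moreover, $z_j$ depends only on $\xi_{j+1},\dots,\xi_n$. Therefore

$$\operatorname{Cov}(z_{j-1})=M_j^{1/2}\operatorname{Cov}(z_j)M_j^{1/2}+C_j .$$

Matrices acting on different blocks commute. Starting from $\operatorname{Cov}(z_n)=0$, we obtain

$$\operatorname{Cov}(z_{j-1})=M_j\cdots M_n-I\quad(j\ge2),\qquad\operatorname{Cov}(z_0)=M_1\cdots M_n .$$

By (6), $\Phi\Lambda^{-1}\Phi^T=\bigotimes_j\Gamma_jM_j\Gamma_j=K$. $\square$

**Remark.** The bound must depend on $\alpha$. Let $F=\mathcal A^\ell$ and $O=\mathcal S\setminus F$, and let $\bar P_O$ consist of the rows of $\bar P$ indexed by $O$. Equation (2) and $\Phi\bar P=I$ give

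$$K^{-1}-\Lambda_{F,F}=(\Lambda_{F,O}-\Lambda_{F,F}\Phi_{\cdot,O})\bar P_O,$$

which has rank at most $q^\ell-\alpha^\ell$. Take disjoint sets $\mathcal A_1,\mathcal A_2$ of $\lfloor\alpha/2\rfloor$ characters. If $\Lambda$ has range less than $\ell$, it vanishes on $\mathcal A_1^\ell\times\mathcal A_2^\ell$. For a generic product kernel, this block of $K^{-1}$ has rank $\lfloor\alpha/2\rfloor^\ell$. That exceeds $q^\ell-\alpha^\ell$ when $\alpha$ is large enough relative to $\ell$, and then $r(K)=\ell$.

## 6 The range needed for arbitrary priors

Let $\operatorname{vol}_n(r)=\sum_{i\le r}\binom ni\alpha^i$ be the size of a Hamming ball among words of length $n$ on $q$ symbols. The function

$$h(x)=x\log\alpha-x\log x-(1-x)\log(1-x)$$

is concave and increases from $0$ to $\log q$ on $[0,\alpha/q]$. For integers $0\le r\le n\alpha/q$, the standard entropy estimates give

$$\frac{e^{nh(r/n)}}{n+1}\le\operatorname{vol}_n(r)\le e^{nh(r/n)}.\tag{8}$$

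Define $0<\rho_\alpha<\sigma_\alpha<\alpha/q$ by

$$h(\rho_\alpha)=\log\frac{\alpha^2}{\alpha+1},\qquad h(\sigma_\alpha)=\log\alpha .$$

**Theorem 6.** *Fix $\alpha\ge2$. Let $K$ range over all priors and $\Theta$ over all linear gauges. As $\ell\to\infty$,*

$$\text{(a)}\quad\max_K\min_\Theta r(K,\Theta)=\rho_\alpha\ell+O(\log\ell),$$

$$\text{(b)}\quad\min_\Theta\max_Kr(K,\Theta)=\sigma_\alpha\ell+O(\log\ell).$$

*The lower bound in (a) holds for almost every prior. In each fixed gauge, the lower bound in (b) holds for almost every product kernel.*

For $\alpha=2,4,20$ we have $\rho_\alpha\approx0.07,\ 0.37,\ 0.83$ and $\sigma_\alpha\approx0.23,\ 0.50,\ 0.87$. For DNA, $\sigma_4=1/2$ exactly. In comparison, Corollary 1(b) shows that $\max_Kr(K,\Theta)=\ell$ in every $\lambda$-$\pi$ gauge.

The lower bounds come from counting. For the upper bounds, we tie the weights together in $\alpha^\ell$ groups, one for each sequence, and spread each group throughout $\mathcal S$. The following lemma, proved in Appendix A.2, supplies the groups.

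**Lemma 4.** *For all large $\ell$ there are $s=O(\log\ell)$ and a partition of $\mathcal S$ into sets $V_x$, indexed by $x\in\mathcal A^\ell$, such that:*

*(i) $x\in V_x$, and $V_x$ is connected by steps of length at most $s$;*

*(ii) $d(V_x,V_y)\le\rho_\alpha\ell+s$ for all $x,y$;*

*(iii) $d(u,V_x)\le\sigma_\alpha\ell+s$ for all $u\in\mathcal S$ and all $x$.*

*Proof (of Theorem 6).* **Lower bounds.** The regularizers of range at most $r$ form an open subset of a vector space of dimension at most $q^\ell\operatorname{vol}_\ell(r)$. The map $\Lambda\mapsto\Phi\Lambda^{-1}\Phi^T$ is smooth, and the space of priors has dimension greater than $\alpha^{2\ell}/2$. Its image therefore has measure zero if

$$\operatorname{vol}_\ell(r)\le\tfrac12(\alpha^2/q)^\ell .$$

By (8) and concavity, this holds for $r\le\rho_\alpha\ell-(\log2)/h'(\rho_\alpha)$. This proves the lower bound in (a).

For (b), Theorem 3(a) forces $\operatorname{vol}_\ell(r(K,\Theta))\ge\alpha^\ell$ for almost every product kernel. By (8), $r(K,\Theta)\ge\sigma_\alpha\ell$.

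**Setup for the upper bounds.** Let $U$ be the $q^\ell\times\alpha^\ell$ matrix whose columns are the indicators of the sets $V_x$. Let $L$ be the Laplacian of the graph joining two words when they lie in the same part and are at distance at most $s$. It has range at most $s$, and by (i) the columns of $U$ are a basis of its null space.

Let $\Omega$ be diagonal, with entries $1$ on $\mathcal A^\ell$ and $\varepsilon>0$ elsewhere. Put $A=\Phi\Omega U$. The only full sequence in $V_x$ is $x$, so $A\to I$ as $\varepsilon\to0$. Fix $\varepsilon$ such that $A$ is invertible. Both constructions take the form

$$\Lambda=\Omega^{-1}(N+tL)\Omega^{-1}\tag{9}$$

for a symmetric matrix $N$.

**Upper bound in (a).** For each unordered pair $x\ne y$, use (ii) to fix $u\in V_x$ and $v\in V_y$ with $d(u,v)\le\rho_\alpha\ell+s$. Given a prior $C$, let $H=A^TC^{-1}A$. Define $N(C)$ by placing $H_{x,y}$ in the chosen entries $(u,v)$ and $(v,u)$, placing $H_{x,x}$ in entry $(x,x)$, and setting all other entries to zero. Then $U^TN(C)U=H$.

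Now fix a prior $K$. Choose a closed ball $\mathcal B$ of radius $\delta>0$ about $K$, in the space of symmetric matrices, that consists of positive-definite matrices. By Lemma 2, for large $t$ the matrix (9) with $N=N(C)$ is positive-definite for all $C\in\mathcal B$. Its induced prior $F_t(C)$ is continuous in $C$, and uniformly on $\mathcal B$,

$$F_t(C)=\Phi\Omega\,(N(C)+tL)^{-1}\Omega\Phi^T\longrightarrow AH^{-1}A^T=C .$$

Fix $t$ so large that $\|F_t(C)-C\|\le\delta$ on $\mathcal B$. The map $C\mapsto K+C-F_t(C)$ then sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, at which $F_t(C)=K$. Hence $r(K)\le\rho_\alpha\ell+s$.

**Upper bound in (b).** Let $\Theta$ be the gauge with $\bar P=\Omega UA^{-1}$. It does not depend on the prior.

For $x\ne y$, form the bipartite graph joining $u\in V_x$ to $v\in V_y$ when $d(u,v)\le\sigma_\alpha\ell+2s$. This graph is connected. Indeed, by (iii), two words of $V_x$ at distance at most $s$ have a common neighbor. By (i), all of $V_x$ therefore lies in one component. By (iii) again, each word of $V_y$ has a neighbor in $V_x$.

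Given $K$, put $R=\Omega\Phi^TK^{-1}A$, so that $U^TR=A^TK^{-1}A$ is positive-definite. We construct a symmetric $N$ with $NU=R$, that is,

$$\sum_{v\in V_y}N_{u,v}=R_{u,y}\qquad\text{for all }u,y.$$

On $V_x\times V_x$, take $N$ diagonal with $N_{u,u}=R_{u,x}$. For $x\ne y$, we need weights on the edges of the bipartite graph that sum to $R_{u,y}$ at each $u\in V_x$ and to $R_{v,x}$ at each $v\in V_y$. The totals on the two sides are $(U^TR)_{x,y}$ and $(U^TR)_{y,x}$, which agree.

Such weights exist on any spanning tree. Give the edge at a leaf the value required there, subtract this value from the requirement at its other endpoint, delete the leaf, and repeat. The totals on the two sides remain equal, so the requirement at the last vertex is zero.

The resulting $N$ has range at most $\sigma_\alpha\ell+2s$, and $U^TNU\succ0$. By Lemma 2, the matrix (9) is positive-definite for large $t$. Finally,

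$$\Lambda\bar P=\Omega^{-1}RA^{-1}=\Phi^TK^{-1},$$

so $\Lambda$ realizes $(K,\Theta)$. $\square$

## 7 Discussion

The gauge and the prior can be chosen independently when all regularizers are allowed [2]. They are closely tied when only similar subsequences may be coupled. A regular $\lambda$-$\pi$ gauge admits, at range $r$, exactly the priors whose precision differs from that of its diagonal prior by a factor that is a sum of $r$-position operators. The zero-sum and wild-type gauges admit no proper prior at any range below $\ell$.

The standard kernels are nevertheless compatible with local dependence among weights. Every VC kernel and every product kernel is the covariance of a sum of subsequence weights drawn from a Markov random field whose range is bounded independently of $\ell$. A modeler who wants both a local prior on weights and a particular interpretation can let the prior select the gauge, and then project the posterior into the desired gauge as in [2].

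Our results concern positive-definite regularizers on the full weight space. They describe dependence among weights and give no lower bound on running time, since a dense tensor product can be applied quickly. The lower bounds also require the gauge to be fixed exactly, and Section 5.1 describes the price of relaxing this. We have not determined the optimal dependence on $\alpha$ in Theorem 5, or the second-order terms in Theorem 6.

## A Appendix

### A.1 Useful lemmas

*Proof (of Lemma 1).* Put $K'=\Phi\Lambda^{-1}\Phi^T$, which is positive-definite because $\Phi$ has full row rank. The matrix $\bar P'=\Lambda^{-1}\Phi^TK'^{-1}$ is a right inverse of $\Phi$, and so defines a gauge $\Theta'$. The normal equations give

$$w^{OPT}=\Lambda^{-1}\Phi_X^T(K'_{X,X}+\beta I)^{-1}y=\bar P'K'_{\cdot,X}(K'_{X,X}+\beta I)^{-1}y .$$

Hence $\Lambda$ realizes $(K',\Theta')$, and this pair satisfies (2).

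When $X=\mathcal A^\ell$, the optimizers fill $\Theta'$ as $y$ varies, and the prediction matrix $K'(K'+\beta I)^{-1}$ determines $K'$. So no other pair is realized.

Finally, suppose $(K,\Theta)$ satisfies (2). Multiplying by $\Phi\Lambda^{-1}$ gives $I=K'K^{-1}$. Thus $K=K'$, and then $\bar P=\bar P'$. $\square$

*Proof (of Lemma 2).* Extend $U$ to an invertible matrix $V=(U\ \ U')$. Then

$$V^T(N+tL)V=\begin{pmatrix}N_{11}&N_{12}\\N_{21}&N_{22}+tL_{22}\end{pmatrix},$$

where $N_{11}=U^TNU\succ0$ and $L_{22}\succ0$. The least eigenvalue of the Schur complement $N_{22}+tL_{22}-N_{21}N_{11}^{-1}N_{12}$ tends to infinity, uniformly on compact sets of admissible $N$. This proves positive-definiteness.

By the block inversion formula, the inverse of the displayed matrix converges uniformly to $\operatorname{diag}(N_{11}^{-1},0)$. Multiplying by $V$ on the left and $V^T$ on the right gives the stated limit. $\square$

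### A.2 Constructing the partition

*Proof (of Lemma 4).* Identify $\mathcal A\cup\{*\}$ with $\mathbb Z_q$, and set

$$b=\left\lceil\frac{3\log\ell}{\log(q/\alpha)}\right\rceil,\qquad n=\ell-b,\qquad k=\left\lceil(q/\alpha)^n\right\rceil,\qquad g=\lceil2n\log_2q\rceil .$$

Let $r_1$ and $r_2$ be the least integers such that

$$\operatorname{vol}_n(r_1)\ge2(\alpha^2/q)^n,\qquad\operatorname{vol}_n(r_2)\ge2\alpha^n .$$

Since $h'$ is positive at $\rho_\alpha$ and $\sigma_\alpha$, (8) gives $r_1\le\rho_\alpha\ell+O(\log\ell)$ and $r_2\le\sigma_\alpha\ell+O(\log\ell)$.

We first construct a set $T\subseteq\mathbb Z_q^n$ that contains $0$, is connected by steps of length one, and satisfies, for every $z\in\mathbb Z_q^n$,

$$d(z,T-T)\le r_1,\qquad d(z,T)\le r_2,\qquad|T\cap(z-\mathcal A^n)|\le\ell^3-1 .\tag{10}$$

**A random path.** Let $t_0=0$, and draw $t_1,\dots,t_{2gk}$ independently and uniformly from $\mathbb Z_q^n$. For $0\le i<2gk$ and $0\le j\le n$, let $t_{i,j}$ take its first $j$ coordinates from $t_{i+1}$ and the rest from $t_i$. Let $T$ be the set of all $t_{i,j}$. It is connected and contains every $t_i$.

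**The covering conditions.** Divide $t_1,\dots,t_{2gk}$ into $g$ groups, each consisting of two halves of size $k$. Fix $z$. Within a group, the $k^2$ differences between a point of the first half and a point of the second are uniform and pairwise independent. The number of them within distance $r_1$ of $z$ has mean

$$k^2\operatorname{vol}_n(r_1)/q^n\ge2,$$

and variance at most its mean. By Chebyshev's inequality, this number is zero with probability at most $1/2$.

The same bound applies to the number of points in the first half within distance $r_2$ of $z$, whose mean is $k\operatorname{vol}_n(r_2)/q^n\ge2$. The groups are independent. So the probability that one of the first two conditions in (10) fails for some $z$ is at most $2q^n2^{-g}\le2q^{-n}$.

**The intersection condition.** Fix $z$, $j$ and the parity of $i\ge1$. The corresponding points $t_{i,j}$ are independent and uniform, and there are at most $gk$ of them. Each lies in $z-\mathcal A^n$ with probability $(\alpha/q)^n\le2/k$. The probability that at least $12g$ of them do so is at most

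$$\binom{gk}{12g}\left(\frac2k\right)^{12g}\le\left(\frac e6\right)^{12g}\le q^{-2n}.$$

There are $2(n+1)q^n$ choices of $z$, $j$ and parity. Including the $n+1$ points with $i=0$, we find that with probability tending to one,

$$|T\cap(z-\mathcal A^n)|\le(n+1)(24g+1)=O(\ell^2)\quad\text{for all }z .$$

Thus a set satisfying (10) exists for all large $\ell$.

**Separating the translates.** Write each sequence as $x=(x',x'')\in\mathcal A^n\times\mathcal A^b$, and put $T_x=x'+T$. By (10), each $z\in\mathbb Z_q^n$ lies in $T_x$ for at most

$$(\ell^3-1)\alpha^b\le q^b-\alpha^b$$

sequences $x$. We can therefore give these sequences distinct labels $a(z,x)\in\mathbb Z_q^b\setminus\mathcal A^b$. Define

$$V_x=\{x\}\cup\{(z,a(z,x)):z\in T_x\}.$$

These sets are disjoint. Each is connected by steps of length at most $b+1$, since $T_x$ is connected and contains $x'$.

The first condition in (10), applied to $y'-x'$, gives $d(V_x,V_y)\le r_1+b$. The second gives $d(u,V_x)\le r_2+b$ for every $u\in\mathcal S$.

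Finally, while unassigned words remain, choose one at distance one from an assigned word and add it to that word's part. This produces a partition and preserves all three properties. A suitable $s=O(\log\ell)$ completes the proof. $\square$
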